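\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Virtuous smoothing of doubly logarithmic size\\ for univariate concave factorable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Skipper smooth a root-like concave function by a concave under-estimator that is exact at 0 and has bounded slope. A solver has to be told that this piecewise-defined function is concave. We ask instead for a smoothing whose hypograph is described, with auxiliary variables, by linear and three-dimensional second-order-cone constraints. We treat every continuous concave function on $[0,1]$ that is given piecewise by formulae in arithmetic, $\exp$, $\log$, real powers, $\arctan$, and sines and cosines of bounded arguments. We assume nothing further about its curvature or its singularities. We obtain (i) a continuously differentiable concave under-estimator, exact at both endpoints and within $\delta$ of the function on $[\delta,1-\delta]$, that needs only $O(\log\log(1/\delta))$ constraints, (ii) for H\"older-continuous functions, uniform accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ constraints, and the same bound for the convex hull of the graph when concavity is dropped, and (iii) a matching lower bound for $\sin w$. The implied constants depend on the function, and the constraints have real coefficients.
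\end{abstract}

\section*{Introduction}

Software for global optimization and mixed-integer non-linear programming works with factorable functions, that is, functions assembled from a short list of elementary operations. Univariate concave functions are common building blocks, and they raise two difficulties. They are often singular at an endpoint, which troubles the underlying non-linear-programming solver. Their concavity is also often invisible in the formula, so the software cannot exploit it.

In \cite{DFLV}, the first difficulty is handled for $\sqrt w$ by substituting a cubic on a short interval $[0,\delta]$. In \cite{LS}, this \emph{virtuous smoothing} is developed for root functions $w^p$ and their relatives, with the aim of getting an increasing concave under-estimator that is exact at 0 and has controlled slope. The conjectures of \cite{LS} on root functions are settled in \cite{XLS}. Two limitations remain: (i) the guarantees need hypotheses on the second and third derivatives, and (ii) the user must certify concavity to the solver. An alternative raised in \cite[\S5.1]{LS} is to introduce auxiliary variables and smooth constraints, at the price of a larger model. If these constraints are second-order cones, then both difficulties disappear for the hypograph, because the solver sees only quadratics and the feasible set is convex by its form. We ask which functions can be treated in this way, and at what price.

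For semialgebraic functions, \cite{Sch} shows that finitely many cones give an exact description. Transcendental functions must be approximated. In \cite{FSP}, accuracy $\epsilon$ on a compact subinterval of $(0,\infty)$ is reached with size $O(\log(1/\epsilon))$ for operator-monotone functions, $O(\sqrt{\log(1/\epsilon)})$ for the logarithm and the logarithmic mean, and $O(\log\log(1/\epsilon))$ for the arithmetic-geometric mean (AGM). Unpublished work of Glineur, described in \cite[\S1.2]{FSP}, approximates the logarithm by convex quadratic inequalities through the AGM, and we claim no novelty for that function. Further schemes for $\exp$ and $\log$ are in \cite{BTN,YX}. All of these constructions follow an evaluation method in which each step preserves concavity or convexity. A general formula supplies no such method. When convexity of the description is not required, size polynomial in $\log\log(1/\epsilon)$ is known for a number of elementary functions \cite{TT}.

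We show that doubly logarithmic size suffices for every univariate concave factorable function. The formula may involve non-concave and trigonometric terms, cancellation, vanishing curvature, and essential singularities.

In \S\ref{sec:main}, we state the theorem and relate formulations to sums of squares. In \S\ref{sec:basic}, we treat the Taylor remainders of the logarithm and the arctangent. In \S\ref{sec:sing}, we reduce every singular point of a factorable function to these. In \S\ref{sec:constr}, we assemble the smoothing, and in \S\ref{sec:lower} we show that the order of the bound cannot be improved. In \S\ref{sec:future}, we discuss limitations, non-concave functions, and open questions.

\section{Smoothing via auxiliary variables}\label{sec:main}

\subsection{The main result}

An \emph{expression} is built from $w$ and real constants using $+$, $\times$, $\div$, $\exp$, $\log$, $\arctan$, $\sin$ and $\cos$. Real powers of positive quantities are obtained from $\exp$ and $\log$. An expression is \emph{valid} on an open interval if, on that interval, its denominators are non-zero, the arguments of $\log$ are positive, and the arguments of $\sin$ and $\cos$ are bounded. We call $f:[0,1]\to\R$ \emph{factorable} if it is continuous and, after deleting finitely many points, is given on each remaining open interval by a valid expression.

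A \emph{formulation} of a concave function $g$ is a system in $(w,v)$ and auxiliary variables whose solution set projects onto $\{(w,v):v\le g(w)\}$. It consists of linear equations, linear inequalities, and cone constraints
\[
A_1^2\le A_2A_3,\quad A_2,A_3\ge0\qquad(A_1,A_2,A_3\text{ affine}).
\]
Its \emph{size} is the number of linear inequalities and cone constraints. By linear algebra, a formulation of size $s$ needs only $O(s)$ variables and equations.

\begin{thm}\label{thm:main}
Let $f$ be concave and factorable on $[0,1]$. There is a constant $C_f$ such that, for all sufficiently small $\delta>0$, there is a continuously differentiable concave $g$ on $[0,1]$ with the following properties:
\begin{itemize}
\item[(a)] $g\le f$ on $[0,1]$, with equality at $0$ and at $1$;
\item[(b)] $f-g\le\delta$ on $[\delta,1-\delta]$;
\item[(c)] $(f(1)-f(1-\delta))/\delta\le g'\le(f(\delta)-f(0))/\delta$;
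\item[(d)] $g$ has a formulation of size at most $C_f\log\log(1/\delta)$.
\end{itemize}
\end{thm}

By (c), $g$ is increasing when $f$ is. On $[0,\delta]$ we have $g\ge\min\{f(0),f(\delta)\}-\delta$, and similarly near 1. Taking $\delta$ to be a power of $\epsilon$ gives the following.

\begin{cor}\label{cor:holder}
If $f$ is also H\"older continuous, then we can have $0\le f-g\le\epsilon$ on all of $[0,1]$, with size $O(\log\log(1/\epsilon))$.
\end{cor}

\begin{exa}
Both results apply to the functions $w^p$, $\log(1+w)$ and ${\rm ArcSinh}(\sqrt w)$ of \cite{LS}, and to $-w\log w$ and $\sin(w^p)$, where $0<p<1$. They apply to $\sin w$, $\tanh w$ and $-e^{-2/w}$, whose curvature vanishes at 0. They also apply to $(e^{-w}-1)/w$, a function of a kind that modelers have tried without success to put in conic form \cite{CVX}. Theorem \ref{thm:main} covers the logarithmic mean $(w-1)/\log w=\int_0^1w^p\,dp$, which is not H\"older continuous at 0. \hfill$\diamondsuit$
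\end{exa}

\subsection{From squares to formulations}

A \emph{kernel} on a set $I$ is a function on $I\times I$. For a function $\phi$, write
\[
\Delta\phi:=\phi(x)-\phi(y),\qquad D_\phi(x,y):=\phi(x)-\phi(y)-\phi'(y)(x-y).
\]
A \emph{square} is a kernel $\langle\alpha(x),\beta(y)\rangle^2$, where $\alpha,\beta:I\to\R^2$ are arbitrary maps. A \emph{non-negative product} is a kernel $a(x)b(y)$ with $a,b\ge0$. Note that $(\Delta\phi)^2$ is a square, as is a non-negative product, and as is a square times a non-negative product. A kernel is \emph{cheap} if, as $\epsilon\to0$, it is uniformly within $\epsilon$ of a sum of $O(\log\log(1/\epsilon))$ squares.

The next lemma is an approximate form of the factorization theorem of \cite{Yan,GPT}. It uses the maximum-volume device of \cite{Rot}.

\begin{lem}\label{lem:form}
Let $f$ be concave on a bounded interval $J$, with bounded derivative. Suppose that $-D_f$ is uniformly within $\eta$ of a sum of $s\ge1$ squares. Then some concave $\hat f$ on the closure of $J$, with $f\le\hat f\le f+6(s+1)\eta$, has a formulation of size $O(s)$.
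\end{lem}

\begin{proof}
Let the squares be $\langle\alpha_i(x),\beta_i(y)\rangle^2$. Each is bounded. If the values of $\alpha_i$ and of $\beta_i$ both span $\R^2$, then both maps are bounded. Otherwise the square is a bounded non-negative product, and we may again take both maps bounded.

Introduce $2\times2$ positive-semidefinite matrix variables $Z_i$; each is one cone constraint. The affine functions
\[
A_y(w,v,Z):=f(y)+f'(y)(w-y)-v-\textstyle\sum_i\beta_i(y)^{\top}Z_i\beta_i(y)\qquad(y\in J)
\]
form a bounded family, spanning a space of dimension $d\le3s+3$. Choose a basis $A_{y_1},\dots,A_{y_d}$ whose determinant is at least half of the supremum in absolute value. By Cramer's rule, every $A_y$ is a combination of these with coefficients in $[-2,2]$.

Impose $|A_{y_j}|\le\eta$ for all $j$, $w\in\bar J$, and a large upper bound on $\sum_i{\rm tr}\,Z_i$. The solution set is compact. For $x\in J$, it contains the point $w=x$, $v=f(x)$, $Z_i=\alpha_i(x)\alpha_i(x)^\top$. Every solution has $A_y\ge-2d\eta$ for all $y$, and letting $y\to w$ gives $v\le f(w)+2d\eta$. Let $\hat f(w)$ be the largest feasible $v$.
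\end{proof}

Call $m=\sum_{i=1}^na_i(x)b_i(y)$ a \emph{multiplier} if its factors are bounded, and put $\|m\|:=\sum_i\sup|a_i|\sup|b_i|$. The following is a variant of \cite[Proposition 3.5]{Sch}.

\begin{lem}\label{lem:mult}
If $c\ge\|m\|$, then $c+m$ and $c-m$ are sums of $2n+1$ non-negative products. Moreover, $c\,((\Delta\phi)^2+(\Delta\psi)^2)+2m\,\Delta\phi\,\Delta\psi$ is a sum of $O(n)$ squares.
\end{lem}

\begin{proof}
For the first claim, use $2(AB\pm ab)=(A+a)(B\pm b)+(A-a)(B\mp b)$, with $A=\sup|a|$ and $B=\sup|b|$. For the second, use
\begin{equation}\label{eq:mult}
2(cU+mK)=(c+m)(U+K)+(c-m)(U-K),
\end{equation}
with $U\pm K=(\Delta(\phi\pm\psi))^2$.
\end{proof}

\section{The logarithm and the arctangent}\label{sec:basic}

Throughout, $G(z)$ denotes $\log(1+z)$ or $\arctan z$. Put $\partial\phi:=(\phi(z)-\phi(0))/z$ and $G_m:=\partial^mG$ for $m\ge0$. Then $G(z)-z^mG_m(z)$ is a polynomial of degree less than $m$.

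\begin{prop}\label{prop:rem}
Let $H=G_m$. There are $\rho,M>0$ such that both kernels $M(x-y)^2\pm D_H(x,y)$ are cheap on $[-\rho,\rho]$.
\end{prop}

We compute $H$ by a short program that need not preserve convexity, and we convert the program into squares at the cost of a large $M$. This step is similar in spirit to the monotone simulations of \cite{Hru}. We then reduce $M$ by argument halving, a device used in \cite{FSP} to reduce error.

\begin{proof}
Let $T$ be large. All constants below are independent of $T$.

\emph{A short program.} Let $r:=1/100$ and $B:=\{\zeta\in\mathbb C:|\zeta-1|\le r\}$. The disc $B$ is closed under geometric means, because its defining inequality $|\zeta|+(1-r^2)/|\zeta|\le2\cos(\arg\zeta)$ is convex in $\log\zeta$. A \emph{program} is a list $p_0=z,p_1,\dots,p_s$ of holomorphic functions on $|z|\le r$. Each entry after the first is an affine function of two earlier entries, a product of two earlier entries, or the reciprocal or square root of an earlier entry with values in $B$. We require all coefficients and values to be $O(1)$.

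Run the iteration $a_{j+1}=(a_j+b_j)/2$, $b_{j+1}=\sqrt{a_jb_j}$ from $a_0=1$, $b_0=e^{-T}(1+z)$. The normalized iterates $\alpha_j:=a_j(z)/a_j(0)$ and $\beta_j:=b_j(z)/b_j(0)$ satisfy
\[
\alpha_{j+1}=\theta_j\alpha_j+(1-\theta_j)\beta_j,\qquad\beta_{j+1}=\sqrt{\alpha_j}\sqrt{\beta_j},
\]
with constants $\theta_j\in(0,1)$. So they stay in $B$ and are computed by a program.

For real $z$, the numbers $\tau_j:=\log(a_j/b_j)$ satisfy $\tau_{j+1}=\log\cosh(\tau_j/2)\le\min\{\tau_j/2,\tau_j^2/8\}$. Hence $\tau_n\le e^{-2T}$ for some $n=O(\log T)$. We use the classical estimate $\pi/(2\,{\rm AGM}(1,k))=\log(4/k)+O(k)$ as $k\to0^+$ (see \cite[\S4.8.2]{BZ}). With $L:=\pi/(2b_n(0))=O(T)$, it gives
\[
L\,(1-1/\beta_n(z))-\log(1+z)=O(e^{-T})\qquad(-r\le z\le r).
\]
The left side is holomorphic and $O(T)$ on $|z|\le r$. By the two-constants theorem on each half-disc, it is $O(e^{-cT})$ on $|z|\le r/2$, for some $c>0$. Substituting $iz$ for $z$ handles $\arctan z={\rm Re}(-i\log(1+iz))$, for real $z$.

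By the maximum principle, $\partial$ increases the supremum on a fixed disc by at most a constant factor. Also,
\[
\partial(pq)=p\,\partial q+q(0)\,\partial p,\qquad\partial\frac1p=-\frac{\partial p}{p(0)\,p},\qquad\partial\sqrt p=\frac{\partial p}{\sqrt p+\sqrt{p(0)}},
\]
and half of the last denominator lies in $B$. So applying $\partial$ lengthens a program by only a constant factor. After $m$ applications, we have a program of length $s=O(\log T)$ such that $L\,{\rm Re}\,p_s-H=O(e^{-cT})$ on $[-r/4,r/4]$. By Cauchy's estimate, the same holds for the first derivative.

\emph{Squares, with a large constant.} Let $x,y$ be real, and put $U_k:=|\Delta p_k|^2$, a sum of two squares. We claim that if $p_k$ has inputs $p_i,p_j$, then
\begin{equation}\label{eq:gate}
C\,(U_i+U_j)-U_k\quad\text{is a sum of $O(1)$ squares.}
\end{equation}
For an affine step, a product or a reciprocal, $\Delta p_k$ is a combination of $\Delta p_i$ and $\Delta p_j$ with coefficients of the form $a(x)b(y)$, where $a,b=O(1)$. Expand into real and imaginary parts, and apply Lemma \ref{lem:mult}. For $p_k=\sqrt{p_i}$, we have $U_i=|p_k(x)+p_k(y)|^2U_k$. Here $|p_k(x)+p_k(y)|^2-4$ is a multiplier of norm less than 1, so $U_i-3U_k$ is a sum of $O(1)$ squares. This proves the claim.

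Each non-linear step is a relation of the form $pq=p^*$, which gives
\[
D_{p^*}=p(y)D_q+q(y)D_p+\Delta p\,\Delta q.
\]
We can solve this for the kernel of the new entry, dividing at worst by a number near 1 or 2. Because $D_{p_0}=0$, it follows that $D_{p_s}$ is a sum of at most $s$ terms $c(y)\,\Delta p_i\,\Delta p_j$, with $|c|\le e^{O(s)}$. By Lemma \ref{lem:mult}, $e^{O(s)}\sum_kU_k\pm{\rm Re}\,D_{p_s}$ is a sum of $O(s)$ squares. Now eliminate $U_s,\dots,U_1$ in turn, by adding multiples of (\ref{eq:gate}). Each elimination multiplies the total weight by $O(1)$. So, for some $M=T^{O(1)}$, the kernels $M(x-y)^2\pm D_H$ are within $O(e^{-cT})$ of sums of $O(\log T)$ squares.

\emph{Reducing the constant.} Let $R(z):=2z+z^2$ for the logarithm, and $R(z):=2z/(1-z^2)$ for the arctangent. Then $G\circ R=2G$. It follows that $H\circ R=AH+A_0$, where $A:=2(z/R)^m$ and $A_0$ are rational and regular at 0. We have
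\begin{equation}\label{eq:AH}
D_{AH}=A(x)D_H+H(y)D_A+H'(y)(x-y)\Delta A.
\end{equation}
Together with the chain rule, this gives fixed multipliers $k,k_1$ near 0 such that
\[
D_H(R(x),R(y))=A(x)D_H(x,y)+(x-y)^2k,\qquad(\Delta R)^2=(x-y)^2(4+k_1).
\]
Fix $\rho\le r/4$ so small that $\|k_1\|\le1$ and $0<A\le5/2$ on $[-\rho,\rho]$. With $M':=\frac56M+\frac13\|k\|$, we have
\begin{align*}
M'(\Delta R)^2\pm D_H(R(x),R(y))={}&A(x)\left[M(x-y)^2\pm D_H(x,y)\right]\\
&+(x-y)^2\left[M'(1+k_1)+M(\tfrac52-A(x))+(\|k\|\pm k)\right].
\end{align*}
The second line is a sum of $O(1)$ squares, and $R([-\rho,\rho])\supseteq[-\rho,\rho]$. So we may replace $M$ by $M'$, adding $O(1)$ squares and multiplying the error by at most $5/2$. After $O(\log T)$ rounds, $M\le2\|k\|+1$ and the error is $T^{O(1)}e^{-cT}$. Take $T$ to be a suitable multiple of $\log(1/\epsilon)$.
\end{proof}

We also need $E(z):=e^z-1-z$ on the whole line. It satisfies
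\begin{equation}\label{eq:half}
E(z)=(e^{z/2}-1)^2+2E(z/2).
\end{equation}

\begin{lem}\label{lem:E}
Let $W(x):=1+|x|+e^x$. On $\R\times\R$, the kernel $E(x-y)$ is within $\epsilon\,W(x)W(-y)$ of a sum of $O(\log\log(1/\epsilon))$ squares.
\end{lem}

\begin{proof}
Write $G(z)=\log(1+z)=z-z^2/2+z^3H(z)$. By (\ref{eq:AH}) with $A=z^3$,
\[
E(\Delta G)=-D_G=x^3\left[M(x-y)^2-D_H\right]+(x-y)^2(\tfrac12-k),
\]
where $k:=Mx^3+H(y)(x+2y)+H'(y)(x^2+xy+y^2)$. On a short interval $[0,\rho']$, we have $\|k\|\le1/2$. So $E(x-y)$ is cheap on some interval, and hence on each of its translates.

Let $T:=2\log(1/\epsilon)$. Indicators of rectangles are non-negative products, so we may treat a bounded number of rectangles separately.

Where $x\ge T$ or $y\le-T$, use $e^xe^{-y}$. The error is at most $(1+T)e^{-T}W(x)W(-y)$. On the rest of the plane, where $x<-T-1$ use $(y+T)+(-T-1-x)$, and otherwise, where $y>T+1$, use $(y-T-1)+(T-x)$. In both cases the error is $e^{x-y}\le e^{-T}W(x)W(-y)$.

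What remains has $|x|,|y|\le T+1$. There, $O(\log T)$ applications of (\ref{eq:half}) bring us to the short interval. Each adds one square, and together they multiply the error by $O(T)$.
\end{proof}

The \emph{basic kernels} are $E(x-y)$, the kernels of Proposition \ref{prop:rem}, and their transposes. We increase each $M$ by 1, so that the kernels of Proposition \ref{prop:rem} are at least $(x-y)^2$. On any set $I$, let $\cC$ be the cone of finite sums of squares and of kernels
\begin{equation}\label{eq:term}
a(x)\,b(y)\,\Pi(\phi(x),\phi(y)),\qquad a,b\ge0,\quad\Pi\text{ basic},
\end{equation}
where $\phi$ is any map into the domain of $\Pi$. This cone is closed under transposition, change of variable, and multiplication by non-negative products.

\begin{prop}\label{prop:bounded}
Every bounded kernel in $\cC$ is cheap.
\end{prop}

\begin{proof}
All terms are non-negative, so each term (\ref{eq:term}) is bounded. If $\phi$ takes at most one value on the support of $a$, or on the support of $b$, then the term is a non-negative product. Otherwise, add its values at two points $y$ in the support of $b$ having different $\phi(y)$, and do the same for $x$. For the kernels of Proposition \ref{prop:rem} and their transposes, this shows that $a$ and $b$ are bounded. For $E(x-y)$, it shows that $a\,W(\phi)$ and $b\,W(-\phi)$ are bounded, so Lemma \ref{lem:E} applies. The transpose of $E(x-y)$ is obtained by replacing $\phi$ with $-\phi$.
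\end{proof}

\section{Singular points}\label{sec:sing}

\subsection{Scales}

We study $f$ on one side of a point $w_0$ by putting $w=w_0\pm1/t$. A \emph{germ} is a real-analytic function of $t$, considered only for large $t$. We sort germs by their rates of growth, following the asymptotic bases of \cite{RSSH}, and we also keep track of how the remainders are computed.

A \emph{scale} is a list of germs $\ell_1,\dots,\ell_n$ tending to $+\infty$. We require that $\ell_1=\log\cdots\log t$, and that $\ell_{i-1}=o(\ell_i)$ and $\ell_i\in\cK_{i-1}$ for $i\ge2$. Here $\cK_0:=\R$, and $\cK_i$ is defined recursively as follows. A \emph{monomial} of level $i$ is a germ $c\,e^{-\gamma\ell_i}$, with $c\in\cK_{i-1}$ and real $\gamma>0$. Let $\cO_i$ be the smallest $\R$-algebra that contains these monomials and that contains, with each of its elements $h\to0$, the germs
\begin{equation}\label{eq:ops}
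1/(1+h),\qquad G_m(h)\quad(m\ge0),\qquad G^{-1}(h),
\end{equation}
for both choices of $G$. (So $G^{-1}(h)$ is $e^h-1$ or $\tan h$.) Put
\[
\cN_i:=\{h\in\cO_i:h\to0\},\qquad\cK_i:=\cO_i[e^{\ell_i}].
\]
We prove the following lemma in the Appendix.

\begin{lem}\label{lem:scale}
\begin{itemize}
\item[(a)] $\cK_i$ is a field, closed under $d/d\ell_1$, and $\cK_{i-1}\cN_i\subseteq\cN_i$. Each non-zero element of $\cK_i$ has the form $c\,e^{\gamma\ell_i}(1+h)$, with $0\ne c\in\cK_{i-1}$, $\gamma\in\R$ and $h\in\cN_i$. Here $\log|c|=o(\ell_i)$.
\item[(b)] Positive elements of $\cK_i$ have their real powers in $\cK_i$ and their logarithms in $\cK_i+\R\ell_1$. Each unbounded element exceeds $e^{\eta\ell_1}$ in absolute value, for some $\eta>0$.
\item[(c)] For each expression valid on one side of $w_0$, there is a scale for which $\cK_n$ contains both $t$ and the germ of the expression at $w=w_0\pm1/t$.
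\end{itemize}
\end{lem}

Thus $\cK_i$ is a Hardy field, that is, a field of germs closed under differentiation. Its elements are eventually monotone, l'H\^opital's rule applies in both directions, and each element is eventually a convex or a concave function of each non-constant element. We use the following consequences freely. If $X\to0^+$, then $Y$ is convex in $X$ when $0<Y=o(X)$ or $Y\to+\infty$, and $Y$ is concave in $X$ when $Y\to0^+$ and $X=o(Y)$.

\subsection{Comparing kernels}

For a germ $\phi$, write $\phi_x$ and $\phi_y$ for $\phi(x)$ and $\phi(y)$. Put
\[
D(Y|X):=\Delta Y-(dY/dX)_y\,\Delta X.
\]
The following identities are verified by expanding; $\top$ denotes transposition.
\begin{align}
D(Y|X)&=D(Y|Z)+(dY/dZ)_y\,D(Z|X)\nonumber\\
&=D(Y|Z)-(dY/dX)_y\,D(X|Z),\label{eq:chain}\\
D(\phi\psi|X)&=\phi_yD(\psi|X)+\psi_yD(\phi|X)+\Delta\phi\,\Delta\psi,\label{eq:prod}\\
D(e^u|X)&=e^{u_y}\left(D(u|X)+E(\Delta u)\right),\label{eq:exp}\\
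D(Y|X)+D(Y|X)^\top&=\Delta(dY/dX)\,\Delta X.\label{eq:sym}
\end{align}

Write $K\preceq L$ if $L-K\in\cC$ on some half-line $[t_0,\infty)$. Write $K\lesssim U$ if $\pm K\preceq MU$ for some $M>0$, and $K\ll U$ if this holds for every $M>0$.

Suppose that $K\lesssim U$ and that $m$ is a multiplier. By Lemma \ref{lem:mult} and (\ref{eq:mult}), $mK\lesssim U$. Moreover, $mK\ll U$ if $K\ll U$, or if each term of $m$ has a factor tending to 0. We use these rules, together with $\pm2\Delta\phi\,\Delta\psi\preceq(\Delta\phi)^2+(\Delta\psi)^2$, without comment.

\begin{lem}\label{lem:quad}
If $u\to+\infty$, then $(\Delta u)^2\preceq2u_y\,E(\Delta u)$.
\end{lem}

\begin{proof}
Put $z:=\Delta u$ and $q:=e^{z/2}$, which is a non-negative product. Then
\[
z^2/4=(q-1)^2+\left(1+\tfrac12u_y-q-\tfrac12u_x\right)E(z/2)\preceq\tfrac12u_y\left((q-1)^2+2E(z/2)\right).
\]
Now apply (\ref{eq:half}).
\end{proof}

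Let $\nu\to0^+$ have negative derivative. Call a bounded germ $\phi$ \emph{$\nu$-regular} if $(\Delta\phi)^2\lesssim(\Delta\nu)^2$ and $D(\phi|\nu)\lesssim(\Delta\nu)^2$. The first condition implies that $d\phi/d\nu$ is bounded.

\begin{lem}\label{lem:regular}
The $\nu$-regular germs form an $\R$-algebra that is closed under the operations (\ref{eq:ops}).
\end{lem}

\begin{proof}
Sums are clear. For products, use (\ref{eq:prod}) and $\Delta(\phi\psi)=\phi_x\Delta\psi+\psi_y\Delta\phi$. For the reciprocal of $\phi\to1$, use $\Delta(1/\phi)=-\Delta\phi/(\phi_x\phi_y)$ and (\ref{eq:prod}) with $\psi=1/\phi$.

Now let $\psi\to0$ and $\phi=H(\psi)$, where $H=G_m$. Put $K:=D_H(\psi_x,\psi_y)$. By the definition of $\cC$, we have $K\lesssim(\Delta\psi)^2$. Also,
\begin{align*}
(\Delta\phi)^2&=H'(\psi_y)^2(\Delta\psi)^2+\left(\Delta\phi+H'(\psi_y)\Delta\psi\right)K,\\
D(\phi|\nu)&=H'(\psi_y)D(\psi|\nu)+K.
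\end{align*}
So $\phi$ is $\nu$-regular if $\psi$ is. When $H=G$, we have $H'(0)=1$ and $\phi\to0$. The first identity then gives $(\Delta\phi)^2-(\Delta\psi)^2\ll(\Delta\psi)^2$, so $(\Delta\psi)^2\lesssim(\Delta\phi)^2$. With the second identity, this shows that $\psi=G^{-1}(\phi)$ is $\nu$-regular if $\phi$ is.
\end{proof}

\subsection{Every convex germ}

\begin{thm}\label{thm:germ}
Let $X,Y\in\cK_n$, with $X$ non-constant and $Y$ convex in $X$. Then $D(Y|X)\succeq0$.
\end{thm}

\begin{proof}
We use induction on $n$. Write $\ell:=\ell_n$ and $\cN:=\cN_n$. For $n\ge2$, put $\cK:=\cK_{n-1}$ and $\lambda:=\ell_1$. For $n=1$, let $\cK$ be the Hardy field of semialgebraic functions of $\ell$, and put $\lambda:=\log\ell$.

In both cases, the assertion holds for pairs in $\cK$. For $n\ge2$, this is the induction hypothesis. For $n=1$, we use \cite[Theorem 0.1 and Remark 2.12]{Sch}: for each closed convex semialgebraic subset of $\R^2$, there are finitely many two-dimensional spaces of functions such that every affine function that is non-negative on the set is, on the set, a sum of squares of elements of these spaces. We apply this to the closed convex hull of the arc $(X,Y)$ and to the tangents of the arc.

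The field $\cK$ contains $\ell$, $\sqrt\ell$, and $b:=e^{\eta\lambda}$ for rational $\eta>0$. Taking $\eta$ small, we can make $b$ of smaller order than any given unbounded element of $\cK$. By (\ref{eq:exp}),
\begin{equation}\label{eq:lam}
\eta D(\lambda|Z)=D(b|Z)/b_y-E(\eta\Delta\lambda)=b_yD(-1/b\,|Z)+E(-\eta\Delta\lambda).
\end{equation}

\medskip\noindent\emph{Step 1. If $\phi,\psi\in\cK$ are both increasing, or both decreasing, then $\Delta\phi\,\Delta\psi\succeq0$.}

Replacing $\phi$ by $|\phi-\lim\phi|$ or by $1/|\phi|$ changes $\Delta\phi$ only by a sign and a positive product. So we may assume that $\phi,\psi\to0^+$. One of the two is concave in the other, say $\psi$ in $\phi$. Also, $\phi\psi$ is convex in $\phi$. By (\ref{eq:prod}), $\Delta\phi\,\Delta\psi=D(\phi\psi|\phi)+\phi_yD(-\psi|\phi)\succeq0$.

\medskip\noindent\emph{Step 2. Let $c,u_1\in\cK$, with $c\to0^+$ and $u_1\to+\infty$, and let $u=u_1+\gamma\lambda$, with $\gamma\in\R$. Then $D(c|u)\succeq0$.}

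Choose $b$ with $b=o(u_1)$ and $c=o(1/b)$. Then
\begin{equation}\label{eq:three}
D(b|c)\succeq0,\qquad D(-1/b\,|c)\succeq0,\qquad D(u_1-b\,|c)\succeq0.
\end{equation}
By (\ref{eq:lam}), $0\preceq\eta D(\lambda|c)\preceq D(b|c)/b_y$, so $D(\lambda|c)\ll D(b|c)$. Hence
\[
D(u|c)=D(u_1-b\,|c)+D(b|c)+\gamma D(\lambda|c)\succeq0.
\]
Finally, $D(c|u)=|dc/du|_y\,D(u|c)$. Note that, once $b$ is chosen, this argument uses only (\ref{eq:three}).

\medskip\noindent\emph{Step 3. Let $\nu\in\cK$ tend to $0^+$, with $\nu=1/\ell$ if $n=1$. Then every element of $\cN$ is $\nu$-regular.}

Let $\mu$ be a positive monomial of level $n$, and write $\tilde\mu:=d\mu/d\nu=k\mu$, with $k\in\cK$. Then $\tilde\mu\to0^+$. Also $k\nu=d\log\mu/d\log\nu\to+\infty$, because $\log\nu=o(\ell)$. Put $c:=\nu-1/k$ and $u:=-\log\tilde\mu$. These satisfy the hypotheses of Step 2. For $n\ge2$ this follows from Lemma \ref{lem:scale}, and for $n=1$ from the fact that $\tilde\mu$ is a constant times $\ell^2e^{-\gamma\ell}$. Direct calculation gives $dc/du=-1/k$ and
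\[
K:=D(\mu|\nu)=\tilde\mu_y\left(E(-\Delta u)/k_x+D(c|u)^\top\right)\succeq0.
\]
By (\ref{eq:sym}), $K\preceq\Delta\tilde\mu\,\Delta\nu$. Now $\Delta\tilde\mu=k_x\Delta\mu+\mu_y\Delta k=k_y\Delta\mu+\mu_x\Delta k$, and $\Delta k\,\Delta\nu\preceq0$ by Step 1. Therefore
\[
0\preceq\mu_xK\preceq\tilde\mu_x\,\Delta\mu\,\Delta\nu,\qquad0\preceq\mu_yK\preceq\tilde\mu_y\,\Delta\mu\,\Delta\nu.
\]
It follows that
\[
(\Delta\mu)^2=(\mu_x-\mu_y)K+\tilde\mu_y\Delta\mu\,\Delta\nu\preceq(\tilde\mu_x+\tilde\mu_y)\Delta\mu\,\Delta\nu\ll(\Delta\mu)^2+(\Delta\nu)^2.
\]
So $(\Delta\mu)^2\preceq(\Delta\nu)^2$, and $D(\mu^2|\nu)=2\mu_yK+(\Delta\mu)^2\lesssim(\Delta\nu)^2$. Thus $\mu^2$ is $\nu$-regular. Every non-zero monomial has the form $\pm\mu^2$, so Lemma \ref{lem:regular} completes the step.

\medskip\noindent\emph{Step 4. Normal form.}

We may assume that $1,X,Y$ are linearly independent, because otherwise $D(Y|X)=0$. For a triple $V$ of germs, consider $\det(V(x),V(y),V'(y))$. For $V=(1,X,Y)$, it equals $X'(y)D(Y|X)$. A change of basis multiplies it by a constant, and replacing $V$ by $aV$ multiplies it by $a_xa_y^2$.

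The span of $1,X,Y$ has a positive basis with $V_3=o(V_2)$ and $V_2=o(V_1)$. So $D(Y|X)$ is a positive product times $D(V_3/V_1\,|\,V_2/V_1)$; the sign is positive because both kernels are non-negative. We may therefore assume that $X,Y\to0^+$ and $Y=o(X)$. Write
\[
X=c_1e^{-\alpha\ell}(1+h_1),\qquad Y=c_2e^{-\beta\ell}(1+h_2)
\]
as in Lemma \ref{lem:scale}, so that $0\le\alpha\le\beta$. There are four cases. Only the last can occur when $n=1$.

\medskip\noindent\emph{Case A: $\alpha=\beta=0$.} Put $U:=D(c_2|c_1)\succeq0$ and $\nu:=c_2^2$. For every $M>0$, the germs $Mc_2\pm\nu$ and $Mc_2\pm\nu^2$ are convex in $c_1$. So $D(\nu|c_1)\ll U$ and $D(\nu^2|c_1)\ll U$, and (\ref{eq:prod}) gives $(\Delta\nu)^2\ll U$. By Step 3 and (\ref{eq:chain}), $D(h|c_1)\ll U$ for every $h\in\cN$. Because $dY/dX\to0$,
\[
D(Y|X)=U+D(c_2h_2|c_1)-(dY/dX)_y\,D(c_1h_1|c_1)\succeq0.
\]
After Step 4, this case covers every convex pair in $\cK+\cN$ whose $\cK$-parts, together with 1, are linearly independent.

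\medskip\noindent\emph{Case B: $\alpha=\beta>0$.} Put $c:=Y/X$ and $u:=-\log X$. By Lemma \ref{lem:scale}, $u=u_1+\gamma\lambda$, where $c,u_1\in\cK+\cN$ have non-zero $\cK$-parts, $c\to0^+$ and $u_1\to+\infty$. Choose $b$ as in Step 2. The relations (\ref{eq:three}) now hold by Case A, so $D(c|u)\succeq0$. Dividing $(1,X,Y)$ by $X$ shows that $D(Y|X)$ is a positive product times
\[
D(c|e^u)=D(c|u)+|dc/du|_y\,E(\Delta u)\succeq0.
\]

\medskip\noindent\emph{Case C: $\alpha=0<\beta$.} Pass to the Legendre transform $X^*:=dY/dX$, $Y^*:=XX^*-Y$, which satisfies $D(Y^*|X^*)=D(Y|X)^\top$. We have $X^*\to0^+$ and $XX^*/Y=d\log Y/d\log X\to\infty$. So $Y^*/X^*\sim X$, and the pair $(X^*,Y^*)$ is in normal form with equal exponents. It is covered by Case A or Case B.

\medskip\noindent\emph{Case D: $0<\alpha<\beta$.} Put $u:=-\log X$, $v:=-\log(Y/X)$ and $r:=dv/du$. Then $r\to(\beta-\alpha)/\alpha>0$, and expanding gives
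\begin{equation}\label{eq:loglog}
D(Y|X)=Y_y\,e^{-\Delta u}\left(E(-\Delta v)+r_yE(\Delta u)-D(v|u)\right).
\end{equation}
Each of $u-\alpha\ell$ and $v-(\beta-\alpha)\ell$ is the sum of an element of $\cK$ that is $o(\ell)$, a multiple of $\lambda$, and an element of $\cN$. Put $U:=(\Delta\ell)^2/\ell_y$. We claim that each such summand $h$ satisfies
\begin{equation}\label{eq:small}
(\Delta h)^2\ll(\Delta\ell)^2\qquad\text{and}\qquad D(h|\ell)\ll U.
\end{equation}

First let $h\in\cK$ be $o(\ell)$. For every $M>0$, the germs $M\ell\pm h$ are increasing, and $M\ell^2\pm\ell h$ are convex in $\ell$. By Step 1 and the assertion for $\cK$, each of $(\Delta h)^2$, $\Delta\ell\,\Delta h$ and $D(\ell h|\ell)$ is $\ll(\Delta\ell)^2$. Now use $\ell_yD(h|\ell)=D(\ell h|\ell)-\Delta\ell\,\Delta h$.

Next let $h=\lambda$, and choose $b=o(\sqrt\ell)$. Applying Step 1 to $M\sqrt\ell\pm b$, we get
\[
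0\preceq E(\eta\Delta\lambda)\preceq E(\eta\Delta\lambda)+E(-\eta\Delta\lambda)=\frac{(\Delta b)^2}{b_xb_y}\ll(\Delta\sqrt\ell)^2\preceq U.
\]
So $D(\lambda|\ell)\ll U$, by (\ref{eq:lam}) and the preceding paragraph. By Lemma \ref{lem:quad}, $(\Delta\lambda)^2\ll\lambda_yU\preceq(\Delta\ell)^2$.

Finally, let $h\in\cN$ and $\nu:=1/\ell$. Then $(\Delta\nu)^2=U/(\ell_x^2\ell_y)$ and $D(\nu|\ell)=U/(\ell_x\ell_y)$. So (\ref{eq:small}) follows from Step 3 and (\ref{eq:chain}). This proves the claim.

The first part of (\ref{eq:small}) gives $(\Delta\ell)^2\lesssim(\Delta u)^2$, and so $U\lesssim E(\Delta u)$ by Lemma \ref{lem:quad}. The second part gives $D(v|u)=D(v|\ell)-r_yD(u|\ell)\ll U$. Hence $D(v|u)\preceq r_yE(\Delta u)$, and (\ref{eq:loglog}) shows that $D(Y|X)\succeq0$.
\end{proof}

\section{Construction of the smoothing}\label{sec:constr}

\begin{proof}[Proof of Theorem \ref{thm:main}]
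Apply Lemma \ref{lem:scale}(c) and Theorem \ref{thm:germ} to $X=w_0\pm1/t$ and $Y=-f(X)$. We find that $-D_f\in\cC$ on a short open interval on each side of each $w_0$, within $[0,1]$. By compactness, finitely many points cut $[0,1]$ into open intervals on each of which $f$ is differentiable and $-D_f\in\cC$. These intervals do not depend on $\delta$. On each of them, the kernel $-D_f(x,y)/(1+|f'(y)|)$ is bounded, and so it is cheap by Proposition \ref{prop:bounded}.

Let $\delta=a_0<\dots<a_N=1-\delta$ be the induced partition of $[\delta,1-\delta]$. There, $|f'|=O(1/\delta)$ by concavity. So on each $(a_{j-1},a_j)$, the kernel $-D_f$ is within $\delta^2$ of a sum of $O(\log\log(1/\delta))$ squares. Let $\hat f_j$ be the function given by Lemma \ref{lem:form}, and define
\begin{equation}\label{eq:glue}
\hat f(w):=f(a_0)+\max\Big\{\sum_j\big(\hat f_j(w_j)-f(a_{j-1})\big):\ \sum_j(w_j-a_{j-1})=w-a_0\Big\},
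\end{equation}
where $w_j\in[a_{j-1},a_j]$. With $f$ in place of each $\hat f_j$, this formula returns $f$, by concavity. So $f\le\hat f\le f+\delta/2$ on $[\delta,1-\delta]$ for small $\delta$, and $\hat f$ has size $O(\log\log(1/\delta))$.

Let $g_0$ be the least concave function on $[0,1]$ that equals $f$ at 0 and 1 and is at least $\hat f-\delta/2$ on $[\delta,1-\delta]$. Then $g_0\le f$, and $g_0$ is linear on $[0,\delta]$ and on $[1-\delta,1]$. To formulate $g_0$, multiply the constant terms in the formulation of $\hat f-\delta/2$ by a variable weight $\theta\ge0$, and add the points $(0,f(0))$ and $(1,f(1))$ with non-negative weights summing to $1-\theta$. At $\theta=0$, the homogenized system contributes only the downward direction.

It remains to remove corners. Take the piecewise-linear interpolant of $f$ at $0,\delta,1-\delta,1$, and round its corners by short tangent parabolic arcs. This gives a continuously differentiable concave $q\le f$, exact at 0 and 1, whose end slopes are the bounds in (c). It has a formulation of size $O(1)$, as in (\ref{eq:glue}). Also, $q'(1)\le g_0'(1)\le g_0'(0)\le q'(0)$. With $\tau:=\delta/(2(1+\max f-\min f))$, put
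\[
g(w):=\max\left\{(1-\tau)g_0(w_1)+\tau q(w_2):\ (1-\tau)w_1+\tau w_2=w,\ \ w_1,w_2\in[0,1]\right\}.
\]
Then $g$ is concave and satisfies (d). Concavity of $f$ gives (a), and the choice $w_1=w_2=w$ gives (b).

Let $0<w<1$, and let $(w_1,w_2)$ be optimal. Any supergradient $\sigma$ of $g$ at $w$ is a supergradient of $g_0$ at $w_1$ and of $q$ at $w_2$. If $0<w_2<1$, then $\sigma=q'(w_2)$. If $w_2=0$, then $w_1>0$, so $q'(0)\le\sigma\le g_0'(0)\le q'(0)$. The case $w_2=1$ is symmetric. So $g$ is differentiable and satisfies (c). Being concave, it is continuously differentiable.
\end{proof}

\section{Lower bound}\label{sec:lower}

The order in Theorem \ref{thm:main}(d) cannot be improved, even if we drop (a), (c) and smoothness.

\begin{prop}
If $|g(w)-\sin w|\le\delta$ on $[1/4,3/4]$, then every formulation of $g$ has size $\Omega(\log\log(1/\delta))$.
\end{prop}

\begin{proof}
Consider a formulation of size $s$, with $O(s)$ variables. Turn each inequality into an equation using a squared slack variable, and sum the squares of all equations. The hypograph of $g$ is then the projection of the zero set of one polynomial of degree at most four, in $O(s)$ variables. By quantifier elimination \cite[Theorem 14.16]{BPR}, this projection is described by sign conditions on $2^{O(s)}$ polynomials of degree $2^{O(s)}$. Each boundary point is a zero of one of the non-zero polynomials. So their product $P(w,v)\ne0$ vanishes on the graph of $g$, and it has degree at most some $d$ with $2\le d\le2^{O(s)}$.

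Put $N:=(d+1)(2d+1)$ and $\theta:=2\arctan(1/(8N))$. There are $N$ consecutive positive integers $k\le4N$ with $k\theta\in[1/4,3/4]$. Consider the matrix with rows indexed by these $k$ and with columns $k^a\sin^b(k\theta)$, for $0\le a,b\le d$. The columns are independent combinations of the sequences $k^ae^{ijk\theta}$, with $0\le a\le d$ and $|j|\le d$. These sequences form a basis for the solutions of a linear recurrence of order $N$. So the matrix has full column rank.

Because $e^{i\theta}=(8N+i)/(8N-i)$, the entries are rational, with numerators and common denominator at most $\exp(d^{O(1)})$. By Cramer's rule, the matrix has a left inverse with entries at most $\exp(d^{O(1)})$ in absolute value.

Scale $P$ so that $P(k\theta,v)$, as a polynomial in $(k,v)$, has largest coefficient of absolute value 1. Because $P(k\theta,g(k\theta))=0$, we have $|P(k\theta,\sin k\theta)|\le\delta\exp(d^{O(1)})$. Applying the left inverse gives $1\le\delta\exp(d^{O(1)})$. Hence $\log\log(1/\delta)=O(\log d)=O(s)$.
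\end{proof}

\section{Limitations, extended use, and open questions}\label{sec:future}

\subsection{Limitations}

The cubic smoothing of \cite{LS} is twice differentiable and agrees with $f$ beyond $\delta$. We guarantee only one continuous derivative and agreement to within $\delta$, although the constraints that a solver sees are all linear or quadratic. Our formulation describes the convex constraint $v\le g(w)$. The reverse inequality still calls for secants and branching.

Theorem \ref{thm:main} is an existence result over the reals. The constant $C_f$ produced by the proof is large, and we make no claim about the cost of computing the coefficients or about performance in practice.

\subsection{Extended use}

Spatial branch-and-bound also needs relaxations of functions that are neither convex nor concave.

\begin{cor}
Let $f$ be factorable and H\"older continuous on $[0,1]$. There is a set, described with auxiliary variables by $O(\log\log(1/\epsilon))$ linear and cone constraints, that contains the convex hull of the graph of $f$ and lies within vertical distance $\epsilon$ of it.
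\end{cor}

\begin{proof}
By Lemma \ref{lem:scale} and compactness, $[0,1]$ splits into finitely many closed intervals on each of which $f$ is concave or strictly convex. On an interval of the first kind, the set where $f$ meets its concave envelope is an interval, possibly empty. On an interval of the second kind, that set contains at most the endpoints. Off these contact sets, the envelope is linear. So the concave envelope is factorable and H\"older continuous. Apply Corollary \ref{cor:holder} to it, and raise the result by $\epsilon$. Treat the convex envelope symmetrically.
\end{proof}

\subsection{Open questions}

\begin{itemize}
\item Semialgebraic functions need only bounded size \cite{Sch}. Does every other concave factorable function need size $\Omega(\log\log(1/\delta))$ along some sequence $\delta\to0$? We have proved the lower bound only for $\sin w$.
\item Does Theorem \ref{thm:main} extend to concave functions defined implicitly, such as value functions of factorable models with one parameter?
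\end{itemize}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
We prove (a) and (b) by induction on $i$. Write $\ell,\cO,\cN$ for $\ell_i,\cO_i,\cN_i$. By the induction hypothesis, $\log|c|=o(\ell)$ for non-zero $c\in\cK_{i-1}$. So monomials tend to 0, and elements of $\cO$ have finite limits.

(a) Let $\Phi$ be one of the operations (\ref{eq:ops}), and let $P$ be its Taylor polynomial of degree less than $j$. We first claim that
\[
\Phi(h)\in P(h)+h^j\cO\qquad(h\in\cN).
\]
This is clear for $1/(1+h)$. For $G_m(h)$, the remainder is $h^jG_{m+j}(h)$. For $\psi:=G^{-1}(h)$, write $h=G(\psi)$ as a polynomial in $\psi$ plus $\psi^jG_j(\psi)$, and substitute into $P$. This gives $\psi-P(h)\in\psi^j\cO$, and we have $\psi=h/G_1(\psi)\in h\cO$.

Next, we claim that for every $N>0$, each $\phi\in\cO$ has an expansion
\[
\phi\in\text{constant}+\text{finite sum of monomials}+e^{-N\ell}\cO.
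\]
This property is preserved by sums and products. If $h\in\cN$ has it, then $h\in e^{-\gamma\ell}\cO$ for some $\gamma>0$. So $\Phi(h)$ has it too, by the first claim with $j\gamma\ge N$. It follows that $\cN=\bigcup_{\gamma>0}e^{-\gamma\ell}\cO$, and hence that $\cK_{i-1}\cN\subseteq\cN$.

Each $\phi\in\cO$ is a convergent power series in finitely many monomials $c_je^{-\gamma_j\ell}$. Grouping terms, we have $\phi=\sum_\gamma c_\gamma e^{-\gamma\ell}$ on a half-line. Only finitely many exponents lie below any bound, and each $c_\gamma\in\cK_{i-1}$ is a polynomial in the $c_j$. If $\phi\ne0$, then some $c_\gamma$ is not identically zero on the half-line, and so it is a non-zero germ, by analyticity. For the least such $\gamma$, truncating the power series at a high degree shows that $\phi\sim c_\gamma e^{-\gamma\ell}$.

So for $N>\gamma$, after merging equal exponents, the expansion above has a non-zero term with exponent below $N$. Factoring out the first such term gives $\phi=c\,e^{-\gamma\ell}(1+h)$, with $h\in\cN$. This yields the stated form for the elements of $\cK_i$, and it shows that $\cK_i$ is a field.

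Finally, $d\ell/d\ell_1\in\cK_{i-1}$, the function $G'$ is rational, and $G_m'(z)$ is rational in $z$ and $G(z)$. So $\cK_i$ is closed under $d/d\ell_1$.

(b) These statements follow by induction from the form $c\,e^{\gamma\ell}(1+h)$, because $\log(1+h)$ and $\exp(p\log(1+h))$ lie in $\cO$, and $\ell\in\cK_{i-1}$ when $i\ge2$.

(c) We first note that $\cK_i$ is closed under $\exp$, $\sin$, $\cos$ and $\arctan$ of bounded elements. Indeed, such an element is $c+h$, with $c\in\cK_{i-1}$ bounded and $h\in\cN$. Use induction and the addition formulae. Here $\sin h$ and $\cos h$ are rational in $\tan(h/2)$, and
\[
\arctan(c+h)=\arctan c+\arctan\frac h{1+c^2+ch}.
\]
For unbounded $\phi$, we have $\arctan\phi=\pm\pi/2-\arctan(1/\phi)\in\cK_i$.

Start with the scale $(\log t)$, whose field contains $t$, and process the expression one operation at a time. By the recursive definition, inserting new elements into a scale can only enlarge its fields. Two operations may require an insertion.

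To take a logarithm, place $\log\ell_1$ at the front of the scale. The new field contains $\ell_1$, so (b) applies.

To form $e^\phi$ with $\phi\in\cK_n$ unbounded, note that $\ell_1=o(\phi)$, by (b). While $\phi\sim\gamma\ell_j$ for some $j\ge2$ and $\gamma\ne0$, replace $\phi$ by $\phi-\gamma\ell_j$. This is harmless, because $e^{\gamma\ell_j}\in\cK_n$, and it terminates, because $j$ decreases. If $\phi$ is now bounded, we are done. Otherwise there is an $i\ge1$ with $\ell_i=o(\phi)$ and with $\phi=o(\ell_j)$ for all $j>i$. Applying (a) at the levels $n,\dots,i+1$ gives $\phi=c+h$, with $c\in\cK_i$ and $h\to0$. Insert $|c|$ after $\ell_i$. The new field contains $e^c$ and $e^h$, and hence $e^\phi$.
\end{proof}

\end{document}
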